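\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\lc}{lc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Slowest Ising Model of a Given Spectral Width:\\
Curie--Weiss Minimizes the Spectral Gap in Large Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $\beta>0$. We show that for all sufficiently large $n$, among Ising models on $n$ spins with an arbitrary external field and an interaction matrix of spectral width at most $\beta$, the zero-field Curie--Weiss model has the smallest Glauber spectral gap. It is the only minimizer, up to changing the signs of spins. The inequality has no error term, and it holds below, at and above the critical value $\beta=1$. Some restriction on $n$ is necessary: for each odd $n\ge3$ the inequality fails when $\beta$ is large. The proof combines a needle decomposition with a symmetrization of two spins at a time.
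\end{abstract}

\section{Introduction}
This paper concerns an extremal problem for the Ising measures
\[
\nu_{J,h}(x)\propto\exp\Big(\tfrac12\langle x,Jx\rangle+\langle h,x\rangle\Big),\qquad x\in\{\pm1\}^n,
\]
and their Glauber dynamics, in which each spin is resampled at rate one from its conditional law. Adding a multiple of the identity to $J$ leaves the measure unchanged. A bound $\beta$ on the width of the spectrum of $J$ can therefore be written as $0\preceq J\preceq\beta\,\mathrm{Id}$.

Eldan, Koehler and Zeitouni \cite{EKZ} proved that when $\beta<1$, every model in this class has spectral gap at least $1-\beta$. Related log-Sobolev inequalities appear in \cite{BB,AJKPV}. The proof in \cite{EKZ} splits the measure into models of rank one, in analogy with the needle decompositions of convex geometry. In geometry, such decompositions give sharp comparisons with a model space, as in the Payne--Weinberger inequality \cite{PW} and in Klartag's proof of the L\'evy--Gromov inequality \cite{Klartag}. This suggests a question. \emph{Is there a model space for the spectral condition? Which Ising model of spectral width $\beta$ is the slowest?} The question makes sense for every $\beta$, including the range where the bound $1-\beta$ says nothing.

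The natural candidate is the Curie--Weiss model $J=\frac\beta n\mathbf 1\mathbf 1^T$, $h=0$. Its gap is of order $1$, of order $n^{-1/2}$, or exponentially small, according as $\beta<1$, $\beta=1$ or $\beta>1$ \cite{LLP,DLP}. The comparisons with general models that we know of are approximate. For $\beta<1$, the Curie--Weiss gap tends to the bound of \cite{EKZ} as $n\to\infty$. For $\beta=1$, Chen, Chen, Yin and Zhang \cite{CCYZ} proved a general mixing time bound which matches the Curie--Weiss model up to a factor $O(\log n)$. For $\beta>1$, attention has centered on the hardness of sampling \cite{Kunisky,GKK}. Exact comparisons of gaps are known within special families, such as monotonicity in the couplings on the cycle \cite{Nacu} and in the temperature on the complete graph \cite{Kargin}.

Our main result is that, for each $\beta>0$ and all $n\ge n_0(\beta)$, the Curie--Weiss model is exactly the slowest, and uniquely so up to signs. This identifies the optimal Poincar\'e constant of the whole class. We do not obtain an explicit value of $n_0(\beta)$.

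The statement is false for odd $n\ge3$ and very large $\beta$, so it cannot come from a rearrangement inequality valid in every dimension. Asymptotic formulas for the gap are also insufficient, since they do not separate the Curie--Weiss model from its close neighbors. Our approach is to free the parameters of two spins and let them vary on the scale at which they change the gap by a constant factor. On this scale the normalized gap has bounded derivatives of every order, uniformly in $n$. Its derivatives can therefore be read off from first order asymptotics, and they reveal a strict convexity. Exchanging the two spins is an exact symmetry, so convexity forces their parameters to agree at a minimizer.

Section~\ref{sec:main} states the main result, Theorem~\ref{thm:main}, reduces it to rank one, and proves the smoothness estimate. Sections~\ref{sec:low} and~\ref{sec:high} treat rank one models for $\beta>1$ and $\beta\le1$. Section~\ref{sec:mix} gives the resulting bounds on relaxation and mixing times. The counterexample for odd $n$ is in Appendix~\ref{app}.

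\section{The extremal Poincar\'e inequality}\label{sec:main}
For a positive probability measure $\nu$ on $\{\pm1\}^n$, the Glauber Dirichlet form is
\[
\cE_\nu(f,f)=\sum_i\EE_\nu\Var(f\mid X_{\sim i})=\sum_{x\sim y}c_\nu(x,y)(f(x)-f(y))^2,\qquad
c_\nu(x,y)=\frac{\nu(x)\nu(y)}{\nu(x)+\nu(y)},
\]
where the last sum is over edges. We abbreviate it to $\cE_\nu(f)$. Its nonzero eigenvalues in $L^2(\nu)$ are $\gamma(\nu)=\gamma_1(\nu)\le\gamma_2(\nu)\le\cdots$. The test function $x_1$ shows that $\gamma\le1$, and product measures have $\gamma=1$. Since $c_\nu$ is concave in $\nu$,
\begin{equation}\label{eq:concave}
\nu=\int w\,dm(w)\quad\Longrightarrow\quad\int\cE_w(f)\,dm(w)\le\cE_\nu(f).
\end{equation}
Write $w_{u,h}=\nu_{uu^T,h}$. For $\sigma\in\{\pm1\}^n$, let $\nu^\sigma$ be the measure $w_{u,0}$ with $u=\sqrt{\beta/n}\,\sigma$. These are the sign changes of the Curie--Weiss model. We denote their common gap by $\gamma_{n,\beta}$.

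\begin{theorem}\label{thm:main}
For every $\beta>0$ there is $n_0(\beta)$ such that for all $n\ge n_0(\beta)$, all $0\preceq J\preceq\beta\,\mathrm{Id}$ and all $h\in\RR^n$,
\[
\gamma(\nu_{J,h})\ge\gamma_{n,\beta}.
\]
Equality holds if and only if $\nu_{J,h}=\nu^\sigma$ for some $\sigma\in\{\pm1\}^n$.
\end{theorem}

The proof uses two statements established below. The first is the needle decomposition of \cite[Theorem 12]{EKZ}, in the form we need. The second is the main work of the paper.

\begin{lemma}\label{lem:needle}
Let $J\succeq0$ and $\varphi:\{\pm1\}^n\to\RR$. Then $\nu_{J,h}$ is a mixture of measures $w_{u,h'}$ with $uu^T\preceq J$, under each of which $\varphi$ has the same mean as under $\nu_{J,h}$.
\end{lemma}

\begin{proposition}\label{prop:rank1}
For every $\beta>0$ and all sufficiently large $n$, the eigenvalue $\gamma_{n,\beta}$ of $\nu^\sigma$ is simple, and every $w=w_{u,h}$ with $|u|^2\le\beta$ and $\gamma(w)\le\gamma_{n,\beta}$ is one of the measures $\nu^\sigma$.
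\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:needle} to an eigenfunction $\varphi$ for the gap of $\nu=\nu_{J,h}$. By Proposition~\ref{prop:rank1} and \eqref{eq:concave},
\[
\gamma_{n,\beta}\Var_\nu\varphi=\gamma_{n,\beta}\int\Var_w\varphi\,dm\le\int\cE_w(\varphi)\,dm\le\cE_\nu(\varphi).
\]
This proves the inequality. If equality holds, then almost every $w$ is some $\nu^\sigma$, and $\varphi$ is an eigenfunction for its gap.

A simple eigenfunction of the Curie--Weiss model is symmetric or antisymmetric under permutations of the sites. For $n\ge3$ every configuration is fixed by a transposition, so it is symmetric. It is then the first nonconstant eigenfunction of the magnetization chain. This is a birth and death chain, so the eigenfunction is strictly monotone. Thus $\varphi$ attains its extreme values exactly at $\pm\sigma$. Hence $\varphi$ determines $\nu^\sigma$, and the mixture is trivial.
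\end{proof}

\subsection{Proof of the needle decomposition}
Since \cite{EKZ} only sketches the proof of this statement, we include a discrete time version of their argument.

\begin{proof}[Proof of Lemma~\ref{lem:needle}]
Fix $s>0$ and sample $X\sim\nu_{J,h}$. Repeat the following step as long as the current interaction matrix has second largest eigenvalue at least $s$. In the span of its top two eigenvectors, choose a unit vector $v$ with $\Cov(\varphi,\langle v,X\rangle)=0$ under the current measure. Then condition on $y=s\langle v,X\rangle+\sqrt s\,N$, where $N$ is a fresh standard Gaussian.

The step subtracts $svv^T$ from the interaction, which stays positive semidefinite, and adds $yv$ to the field. By the choice of $v$, it changes the mean of $\varphi$ by $O(y^2+s)$, which is $O(s)$ in $L^2$. The means form a martingale and there are at most $\Tr J/s$ steps, so the final mean has variance $O(s)$. The field moves by a vector of length at most $\sqrt n\Tr J$ plus a martingale of second moment at most $\Tr J$. The laws of the final parameters are therefore tight, and any limit point as $s\to0$ gives the required mixture.
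\end{proof}

\subsection{The potential of a rank one model}
Let $w=w_{u,h}$ and $S=\langle u,x\rangle$, and write $\lc=\log\cosh$. Let $\mu_t$ be the product measure with field $h+tu$, and set
\[
K(t)=\sum_i\lc(h_i+tu_i),\qquad V(t)=t^2/2-K(t),\qquad\rho=e^{-V}\Big/\int e^{-V}.
\]
A direct computation gives the Hubbard--Stratonovich identity
\begin{equation}\label{eq:HS}
w(x)\,\frac{e^{-(t-S)^2/2}}{\sqrt{2\pi}}=\rho(t)\,\mu_t(x).
\end{equation}
Thus if $X\sim w$ and $Y=\langle u,X\rangle+N$, then $Y$ has density $\rho$, and $X$ has law $\mu_Y$ given $Y$.

For a potential $U$ on $\RR$, let $\lambda_1(U)<\lambda_2(U)<\cdots$ be the nonzero eigenvalues of $F\mapsto-F''+U'F'$ in $L^2(e^{-U})$. The map $F\mapsto F'e^{-U/2}$ identifies them with the eigenvalues of
\begin{equation}\label{eq:Q}
-\frac{d^2}{dy^2}+Q_U,\qquad Q_U=\tfrac14(U')^2+\tfrac12U''.
\end{equation}
The next lemma follows the approach of \cite{BB}. The case $j=1$ of (a), and a form of (b) with a different constant, appear in \cite[Section 1.2]{GMP}.

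\begin{lemma}\label{lem:transfer}
(a) Given $f$, put $F(t)=\EE_{\mu_t}f$. Then $\int\Var_{\mu_t}(f)\rho\le\cE_w(f)$ and $\int(F')^2\rho\le|u|^2\cE_w(f)$. Consequently $1/\gamma_j(w)\le1+|u|^2/\lambda_j(V)$.

(b) Given a Lipschitz function $F$, put $f(x)=\EE F(\langle u,x\rangle+N)$, and let $\beta_u=\sum_iu_i^2e^{u_i^2/2}$. Then $\Var_wf\ge\Var_\rho F-\int(F')^2\rho$ and $\cE_w(f)\le\beta_u\int(F')^2\rho$. Consequently $\gamma(w)\le\beta_u\lambda_1(V)/(1-\lambda_1(V))$ if $\lambda_1(V)<1$.
\end{lemma}

\begin{proof}
(a) Use $\Var_{\mu_t}f\le\cE_{\mu_t}(f)$ together with \eqref{eq:concave}, and $(F')^2=\Cov_{\mu_t}(f,S)^2\le|u|^2\Var_{\mu_t}f$. The last claim follows from $\EE_wf^2=\int(\Var_{\mu_t}f+F^2)\rho$ and the min-max principle.

(b) The first bound is the Gaussian Poincar\'e inequality, applied conditionally on $X$. For the second, fix $i$ and $x_{\sim i}$. Let $S'=S-u_ix_i$, and let $\tanh r$ be the conditional mean of $X_i$. By Jensen's inequality,
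\[
\Var(f\mid x_{\sim i})\le\frac{u_i^2}{\cosh^2r}\,\EE\Big[F'(S'+N)^2\,\frac{\sinh(u_iN)}{u_iN}\Big].
\]
On the other hand,
\[
\EE[F'(Y)^2\mid x_{\sim i}]=e^{-u_i^2/2}\,\EE\Big[F'(S'+N)^2\,\frac{\cosh(r+u_iN)}{\cosh r}\Big].
\]
Now use $\sinh(z)/z\le(1+\cosh z)/2\le\cosh r\cosh(r+z)$.
\end{proof}

\subsection{The gap is uniformly smooth}
From now on $\beta$ is fixed, and we consider sequences of models indexed by $n\to\infty$, possibly along a subsequence. Constants $c,C>0$ do not depend on $n$. Sequences, and choices of distinguished sites, are arbitrary, so conclusions for large $n$ hold uniformly over these choices.

\begin{lemma}\label{lem:smooth}
For each $n$, let $w$ be a positive probability measure on a hypercube, with gap $\gamma$ and corresponding normalized eigenfunction $\varphi$. Let $w_\xi\propto we^{H_\xi}$, where $H_\xi$ is smooth in $\xi\in\RR^d$ and $H_0=0$. Suppose that there are functions $W\ge1$ such that
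\begin{enumerate}
\item[(i)] $\gamma_2(w)\ge(1+c)\gamma$;
\item[(ii)] $\sum_{y\sim x}(W(x)-W(y))^2\le C\gamma$ for all $x$, and $|\partial^\alpha H_\xi|\le C_\alpha W$ at $\xi=0$ for all $\alpha$;
\item[(iii)] $\lim_{M\to\infty}\limsup_n\EE_w[\varphi^2;W>M]=0$.
\end{enumerate}
Then $\partial^\alpha\gamma(w_\xi)|_{\xi=0}=O(\gamma)$ as $n\to\infty$, for every multi-index $\alpha$.
\end{lemma}

\begin{proof}
For $k\in\mathbb Z$ put
\[
\|f\|^2=\EE_wf^2+\cE_w(f)/\gamma,\qquad\|f\|_k=\|W^kf\|,\qquad B(f,g)=\cE_w(f,g)/\gamma-\EE_wfg.
\]
By (ii), the values of $W$ at neighboring vertices are comparable. Since $c_w(x,y)\le w(x)$, it also follows that $\|f\|_k^2$ is comparable to the sum defining $\|f\|^2$ with each vertex and edge term weighted by $W^{2k}$. By (i) and expansion in eigenfunctions,
\begin{equation}\label{eq:res0}
\|f\|\le C\sup_{\|g\|\le1}B(f,g)+C|\EE_wf\varphi|.
\end{equation}

On an edge $(x,y)$ write $\nabla f=f(y)-f(x)$. The identity
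$\nabla(\omega f)\nabla g-\nabla f\,\nabla(\omega g)=\nabla\omega\,(f(x)\nabla g-g(x)\nabla f)$
with $\omega=W^k$, together with (ii), gives
\[
|B(W^kf,g)-B(f,W^kg)|\le C_k\|f\|_{k-1}\|g\|.
\]
By (iii), for any $\epsilon>0$ there is $M$ such that $|\EE_wW^kf\varphi|\le M^k\|f\|+\epsilon\|f\|_k$ for large $n$ and $k\ge1$. Apply \eqref{eq:res0} to $W^kf$, absorb the $\epsilon$ term, and use induction on $k$. For each $k\ge0$ and large $n$ this yields
\begin{equation}\label{eq:res}
\|f\|_k\le C_k\sup_{\|g\|_{-k}\le1}B(f,g)+C_k|\EE_wf\varphi|.
\end{equation}
In particular $\|\varphi\|_k\le C_k$.

The eigenvalues are unaffected by normalization, so we use the weights $we^{H_\xi}$. A derivative of order $m$ of a weight or a conductance at $\xi=0$ is at most $C_mW^m$ times that weight or conductance. Normalize the eigenfunction $\varphi_\xi$ by $\EE_w\varphi_\xi\varphi=1$. Differentiating the weak eigenvalue equation gives
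\[
B(\partial^\alpha\varphi,g)=\frac{\partial^\alpha\gamma}{\gamma}\,\EE_w\varphi g+R_\alpha(g),
\]
where $R_\alpha$ involves only lower order derivatives of $\varphi_\xi$ and of $\gamma(w_\xi)/\gamma$. Suppose inductively that these are bounded, the former in every norm $\|\cdot\|_k$. Then $|R_\alpha(g)|\le C_{\alpha,k}\|g\|_{-k}$ for every $k\ge0$. Taking $g=\varphi$ bounds $\partial^\alpha\gamma/\gamma$. Then \eqref{eq:res} bounds $\|\partial^\alpha\varphi\|_k$, which closes the induction.
\end{proof}

We will use the following consequence. Suppose that the hypotheses hold at the base points $\xi_n$, for every sequence $\xi_n\to0$. Then for each $m$, the functions $\gamma(w_\xi)/\gamma(w_0)$ are bounded in $C^m$ on a fixed ball around $0$, for large $n$. Otherwise some derivative of $\log\gamma(w_\xi)$ would be unbounded along a sequence $\xi_n\to0$. On that ball, pointwise convergence implies convergence in $C^{m-1}$.

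\section{Rank one models at low temperature}\label{sec:low}
In this section $\beta>1$. Let $m_*$ be the positive solution of $m=\tanh(\beta m)$, and put
\begin{equation}\label{eq:constants}
y_*=\sqrt\beta\,m_*,\qquad\kappa=1-\beta(1-m_*^2)>0,\qquad\Phi=\lc(\beta m_*)-\beta m_*^2/2>0.
\end{equation}
After changing signs we may assume $u_i\ge0$. Set $a_i=\sqrt n\,u_i$.

\subsection{An Eyring--Kramers formula}
Call a sequence of rank one models \emph{regular} if $\sum_i[(a_i-\sqrt\beta)^2+\min(1,h_i^2)]=o(n)$. In that case $\max u_i\to0$ and $|u|^2\to\beta$. The first two derivatives of $V(\sqrt n\,y)/n$ converge locally uniformly to those of $y^2/2-\lc(\sqrt\beta y)$. Also $|V'(t)-t|\le|u|\sqrt n$. Hence for large $n$, $V$ has exactly three critical points $t_-<t_0<t_+$, with $t_\pm/\sqrt n\to\pm y_*$ and $t_0/\sqrt n\to0$. The depths $D_\pm=V(t_0)-V(t_\pm)$ equal $n\Phi+o(n)$.

Formulas of the following type are known for the Curie--Weiss model in a random field \cite{BEGK,BBI}. We need unequal couplings, and we give a direct proof.

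\begin{lemma}\label{lem:EK}
For a regular sequence, $\gamma_2(w)\ge c/n$ and
\[
\gamma(w)=(1+o(1))\frac{\sqrt{(\beta-1)\kappa}}{2\pi}\big(e^{-D_-}+e^{-D_+}\big).
\]
\end{lemma}

We first record a Hardy inequality, valid for every rank one model. Let $L=|u|\sqrt n+1$, and let $I$ be an interval with an endpoint $t_*\in[-L,L]$. Suppose that $V(s)\le V(t)+D$ whenever $t\in I$ and $s$ lies between $t_*$ and $t$. Then
\begin{equation}\label{eq:hardy}
\int_I(F-F(t_*))^2\rho\le16L^2e^{D+1}\int_I(F')^2\rho.
\end{equation}
Indeed, $V'(t)\operatorname{sgn}t\ge1$ for $|t|\ge L$. So for such $s,t$ we have $V(s)-V(t)\le D-(|t-s|-2L)_+\le D+1-|t-s|/(2L)$. Therefore $|F-F(t_*)|\sqrt\rho$ is bounded on $I$ by the convolution of $\mathbf 1_I|F'|\sqrt\rho$ with $e^{(D+1)/2-|z|/(4L)}$, restricted to a half-line. Young's inequality gives \eqref{eq:hardy}.

\begin{proof}[Proof of Lemma~\ref{lem:EK}]
Let $\pi_\pm$ be the $\rho$-masses of the two sides of $t_0$. Laplace's method gives $\pi_\pm\sim\sqrt{2\pi/\kappa}\,\rho(t_\pm)$. Since $1/(\pi_-\pi_+)=1/\pi_-+1/\pi_+$, the claimed formula is equivalent to
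\begin{equation}\label{eq:EK}
\gamma(w)\,\pi_-\pi_+\sim\rho(t_0)\sqrt{(\beta-1)/(2\pi)}.
\end{equation}
For fixed $z$ and $r=t_0+z$, the variable $S-r$ has mean $-V'(r)$ and variance $K''(r)$ under $\mu_r$. By the Lindeberg theorem,
\begin{equation}\label{eq:CLT}
S-r\Longrightarrow\mathcal N((\beta-1)z,\beta)\quad\text{under }\mu_r.
\end{equation}

\emph{Upper bound.} Take $f=g(S-t_0)$, where $g$ is smooth, increases from $0$ to $1$, and has compactly supported derivative. Chebyshev's inequality under $\mu_t$, for $t/\sqrt n$ near $\pm y_*$, gives $\Var_wf\ge w(f=0)w(f=1)\ge(1-o(1))\pi_-\pi_+$. By \eqref{eq:HS} at $t_0$ and \eqref{eq:CLT},
\[
\cE_w(f)\le(1+o(1))\rho(t_0)\sqrt\beta\int g'(z)^2e^{(\beta-1)z^2/(2\beta)}\,dz.
\]
The infimum of the integral over $g$ is $\sqrt{(\beta-1)/(2\pi\beta)}$. This gives the upper bound in \eqref{eq:EK}.

\emph{Lower bound.} Let $f$ be arbitrary and $F(t)=\EE_{\mu_t}f$. Apply \eqref{eq:hardy} with $D=0$ and $t_*=t_\pm$ on the four intervals where $V$ is monotone. With Lemma~\ref{lem:transfer}(a), this gives
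\begin{equation}\label{eq:wells}
\sqrt{\Var_wf}\le\sqrt{\pi_-\pi_+}\,|F(t_+)-F(t_-)|+\sqrt{Cn\,\cE_w(f)}.
\end{equation}
Restricting to the hyperplane $F(t_+)=F(t_-)$ proves $\gamma_2\ge c/n$.

Let $m_i(t)=\tanh(h_i+tu_i)$. For an edge $e$ in direction $i$, let $\nabla_ef$ be the increment of $f$ from $x_i=-1$ to $x_i=1$. Then $F'(t)=\sum_e2u_ic_{\mu_t}(e)\nabla_ef$. Moreover $2c_{\mu_t}(e)=\mu_t(x)(1-x_im_i(t))$ for either endpoint $x$ of $e$. Integrate in $t$ and apply Cauchy--Schwarz, using $1/c_w(x,y)=1/w(x)+1/w(y)$. We obtain $(F(t_+)-F(t_-))^2\le R\,\cE_w(f)$, where
\[
R=\sum_x\frac1{w(x)}\sum_iu_i^2\Big(\int_{t_-}^{t_+}\mu_t(x)(1-x_im_i(t))\,dt\Big)^2.
\]
Expand the square, writing the two integration variables as $r\pm s$. By \eqref{eq:HS},
\[
\rho(t_0)R=\frac2{\sqrt{2\pi}}\iint e^{V(r)-V(t_0)}\,e^{2K(r)-K(r+s)-K(r-s)}\,\EE_{\mu_r}\big[Pe^{-(S-r)^2/2}\big]\,dr\,ds.
\]
Here $r\pm s\in[t_-,t_+]$ and $P=\sum_iu_i^2(1-x_im_i(r+s))(1-x_im_i(r-s))\le4|u|^2$.

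On $[t_-,t_+]$ we have $K''\ge c$ and $V(r)-V(t_0)\le-cz^2$, where $z=r-t_0$. So the integrand is at most $Ce^{-c(z^2+s^2)}$. For fixed $z,s$, regularity gives $P\to\beta$ uniformly in $x$. By \eqref{eq:CLT} and dominated convergence,
\[
\rho(t_0)R\to\frac{2\beta}{\sqrt{2\pi(1+\beta)}}\iint\exp\Big(-\frac{(\beta-1)z^2}2-\beta s^2-\frac{(\beta-1)^2z^2}{2(1+\beta)}\Big)dz\,ds=\sqrt{\frac{2\pi}{\beta-1}}.
\]
Since $\pi_-\pi_+R$ is exponentially large, the last term of \eqref{eq:wells} is negligible. This proves \eqref{eq:EK}.
\end{proof}

In particular, $\gamma_{n,\beta}$ is simple for large $n$, and
\begin{equation}\label{eq:CWlow}
\gamma_{n,\beta}\sim\pi^{-1}\sqrt{(\beta-1)\kappa}\;e^{-n\Phi}.
\end{equation}

\subsection{Slow models are close to Curie--Weiss}
Let
\[
\ell(s)=\lc\sqrt s=\sum_{k\ge1}\log\Big(1+\frac{s}{\pi^2(k-1/2)^2}\Big).
\]
Then $\ell'>0$, $\ell''<0$, and $\Phi=\max_{v\ge0}(\ell(\beta v)-v/2)$.

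\begin{lemma}\label{lem:stab}
Let $|u|^2\le\beta$, and let $t_-<t_0<t_+$ be any three points with $V'(t_0)=0$. Write $t_0=\vartheta t_-+(1-\vartheta)t_+$ and $D_\pm=V(t_0)-V(t_\pm)$, and set $\epsilon=n\Phi-\vartheta D_--(1-\vartheta)D_+$. Then $\epsilon\ge0$. If $\epsilon\le n\Phi/2$, then
\[
\sum_i\big[(a_i-\sqrt\beta)^2+\min(1,h_i^2)\big]\le C\epsilon.
\]
\end{lemma}

\begin{proof}
Let $\eta=h+t_0u$. Let $\zeta$ be the mean zero random variable with values $t_\pm-t_0$, and write $\EE\zeta^2=nv$. By concavity of $\ell$,
\begin{align*}
n\Phi-\epsilon+nv/2&=\sum_i\big[\EE\,\ell((\eta_i+u_i\zeta)^2)-\ell(\eta_i^2)\big]\\
&\le\sum_i\big[\ell(\eta_i^2+a_i^2v)-\ell(\eta_i^2)\big]\le\sum_i\ell(a_i^2v)\le n\ell(\beta v)\le n\Phi+nv/2.
\end{align*}
Thus $\epsilon\ge0$, and each of the four inequalities loses at most $\epsilon$. If $\epsilon\le n\Phi/2$, the fourth confines $v$ to a compact subset of $(0,\infty)$. The third loses at least
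\[
\sum_i\big[\ell(\beta v)+\ell'(\beta v)(a_i^2-\beta)v-\ell(a_i^2v)\big]\ge c\sum_i(a_i-\sqrt\beta)^2.
\]
The second loses
\[
\sum_i\int_0^{\eta_i^2}\!\int_0^{a_i^2v}|\ell''(s+s')|\,ds\,ds'\ge c\sum_i\min(1,\eta_i^2)\min(1,a_i^2).
\]
Together these give the claim with $\eta$ in place of $h$. Finally, $V'(t_0)=0$ says that $t_0=\sum_iu_i\tanh\eta_i$. Hence $|h-\eta|^2\le\beta t_0^2\le C\epsilon$.
\end{proof}

\begin{lemma}\label{lem:close}
If $|u|^2\le\beta$ and $\gamma(w)\le\gamma_{n,\beta}$, then $|a-\sqrt\beta\,\mathbf 1|+|h|\to0$ in Euclidean norm, and $D_+-D_-\to0$.
\end{lemma}

\begin{proof}
Let $t_*$ minimize $V$, and let $D$ be the maximum of $V(s)-V(t)$ over all $t$ and all $s$ between $t_*$ and $t$. Lemma~\ref{lem:transfer}(a) and \eqref{eq:hardy} give $1/\gamma(w)\le Cne^D$. By \eqref{eq:CWlow}, $D\ge n\Phi-O(\log n)$. A maximizing pair satisfies $V'(s)=0$ and $V(s)-V(t_*)\ge D$. So Lemma~\ref{lem:stab} applies to $t_*,s,t$ with $\epsilon=O(\log n)$, and the sequence is regular.

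Now apply Lemma~\ref{lem:stab} to the three critical points, for which $\vartheta\to1/2$. Put $\delta=D_+-D_-$. Lemma~\ref{lem:EK} gives
\[
1\ge\frac{\gamma(w)}{\gamma_{n,\beta}}=(1+o(1))\,e^\epsilon\,\frac{e^{(1-\vartheta)\delta}+e^{-\vartheta\delta}}2.
\]
Since $\epsilon\ge0$, both $\epsilon$ and $\delta$ tend to zero. Lemma~\ref{lem:stab} finishes the proof.
\end{proof}

\subsection{Symmetrization}
\begin{proof}[Proof of Proposition~\ref{prop:rank1} for $\beta>1$]
By Lemma~\ref{lem:close}, the set of $(u,h)$ with $|u|^2\le\beta$ and $\gamma\le\gamma_{n,\beta}$ is compact for large $n$. It is enough to show that every minimizer $w$ of the gap, with $u_i\ge0$, is the Curie--Weiss model.

We place $w$ in three families $w^\xi$, each time at a parameter $\xi_n\to0$. Each family is regular for small $\xi$. The $\xi$-derivatives of its Hamiltonian are bounded, because $|S|\le C\sqrt n$. Its potential satisfies $V(\sqrt ny)-V^\xi(\sqrt ny)\to b(\xi,y)$ locally uniformly, for a function $b$ given below. The critical values are extrema over shrinking neighborhoods of $y=0,\pm y_*$, so $D_\pm^\xi-D_\pm\to b(\xi,\pm y_*)-b(\xi,0)$. By Lemmas~\ref{lem:EK} and~\ref{lem:close},
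\[
g_n(\xi):=\frac{\gamma(w^\xi)}{\gamma(w)}\to g(\xi):=\frac12\sum_\pm e^{b(\xi,0)-b(\xi,\pm y_*)}.
\]
By Lemma~\ref{lem:smooth} with $W=1$, the convergence holds in $C^2$ near $0$.

\emph{All sites have the same parameters.} Take any two sites, say $1$ and $2$. Keep $a_1^2+a_2^2$ and $h_1+h_2$ fixed, and let $\xi=(\xi_1,\xi_2)=\frac12(a_1^2-a_2^2,\,h_1-h_2)$ vary. Then
\[
b(\xi,y)=\sum_\pm\lc\big(\pm\xi_2+y\sqrt{\beta\pm\xi_1}\big)-2\lc(\sqrt\beta y).
\]
This is even in $\xi$, and its $\xi_1\xi_2$ term is odd in $y$. Therefore
\[
g(\xi)=1+y_*^4|\ell''(\beta y_*^2)|\,\xi_1^2+m_*^2\,\xi_2^2+O(|\xi|^4).
\]
So $g_n$ is strictly convex on a fixed ball for large $n$. It is also even, since $\xi\mapsto-\xi$ exchanges the two sites. Minimality forces $\xi_n=0$. Hence $a_i=\bar a$ and $h_i=\bar h$ for all $i$.

\emph{The coupling is maximal.} Replace $\bar a$ by $\bar a(1+\xi/n)$. Then $b=\xi\sqrt\beta y\tanh(\sqrt\beta y)$, so $g'(0)<0$. Minimality forces $\bar a^2=\beta$.

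\emph{The field vanishes.} By symmetry assume $\bar h\ge0$. Then $D_+-D_-\ge V(t_-)-V(-t_-)\ge cn\bar h$, so $\xi_n=n\bar h\to0$. For the family with uniform field $\xi/n$ we have $b=\xi\tanh(\sqrt\beta y)$ and $g(\xi)=\cosh(m_*\xi)$. Again $g_n$ is even and strictly convex near $0$, so $\bar h=0$.
\end{proof}

\section{Rank one models at high and critical temperature}\label{sec:high}
Now let $\beta\le1$. Define a scale and a limiting potential by
\[
T=1,\quad U_*(y)=\frac{(1-\beta)y^2}2\quad(\beta<1);\qquad T=n^{1/4},\quad U_*(y)=\frac{y^4}{12}\quad(\beta=1).
\]
Put $\lambda_*=\lambda_1(U_*)$, which equals $1-\beta$ when $\beta<1$.

We use centered parameters. Given $u$ and $p\in(-1,1)^n$, put $p_i=\tanh\eta_i$, $t_0=\langle u,p\rangle$ and $h=\eta-t_0u$. Every rank one model arises in this way, by taking $t_0$ to be a critical point of $V$. With $Z=\langle u,x-p\rangle$, we have
\[
w(x)\propto e^{Z^2/2}\prod_i(1+p_ix_i).
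\]
Set $a_i=Tu_i$ and $\theta_i=(a_i,p_i)$. The rescaled potential $U_n(y)=V(t_0+Ty)-V(t_0)$ is
\[
U_n(y)=\frac{T^2y^2}2-\sum_i\Lambda_{\theta_i}(y),\qquad\Lambda_{(a,p)}(y)=\log(\cosh ay+p\sinh ay)-apy.
\]
It satisfies $\lambda_j(U_n)=T^2\lambda_j(V)$ and
\begin{equation}\label{eq:U2}
U_n'(0)=0,\qquad U_n''(y)=T^2(1-|u|^2)+\sum_ia_i^2\tanh^2(\eta_i+a_iy).
\end{equation}

Call a sequence of potentials \emph{confining} if $yU_n'(y)\ge cy^2-C$ and $U_n''\ge-C$. Then $Q_{U_n}\ge c'y^2-C'$. If also $U_n\to U$ in $C^2_{\rm loc}$, then $\lambda_j(U_n)\to\lambda_j(U)$, by \eqref{eq:Q}, compactness and the min-max principle.

Call a sequence of models \emph{flat} if $\max|a_i|\to0$, $|u|^2\to\beta$, and $U_n$ is confining and tends to $U_*$ in $C^2_{\rm loc}$. The Curie--Weiss models are flat. Flatness is preserved if we add or alter a bounded number of sites with $a_i\to0$, whatever their $p_i$. For a flat sequence, Lemma~\ref{lem:transfer} gives
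\begin{equation}\label{eq:flatgap}
T^2\gamma(w)\to\lambda_*,\qquad\gamma_2(w)\ge(1+c)\gamma(w).
\end{equation}
(For $\beta<1$, the limiting lower bound on $\gamma_2$ is $2(1-\beta)/(2-\beta)$.) In particular $\gamma_{n,\beta}$ is simple for large $n$.

\subsection{Slow models are flat}
\begin{lemma}\label{lem:quartic}
Let $\beta=1$. If $U\in C^2$ and $U''(y)\ge y^2$, then $\lambda_1(U)\ge\lambda_*$, with equality only if $U'=U_*'$. Moreover $\lambda_1(U_*-\xi y)\ge\lambda_*+c\xi^2$ for $|\xi|\le1$.
\end{lemma}

\begin{proof}
For $z\in\RR$ and $r\ge0$, write $U'(z\pm r)=m\pm d$, so that $d\ge r^3/3$. Then
\[
\frac{Q_U(z+r)+Q_U(z-r)}2\ge Q_{U_*}(r)+e(r),\qquad e(r):=\min_z\Big(\frac{z^2}2+\frac{m^2}4+\frac{d^2-r^6/9}4\Big)\ge0.
\]
A set of measure greater than $2r$ contains two points at distance at least $2r$. So the symmetric increasing rearrangement of $Q_U$ is at least
\[
\tilde Q(y)=\inf_{r\ge|y|}\big(Q_{U_*}(r)+e(r)\big)\ge Q_{U_*}(y).
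\]
By the P\'olya--Szeg\H o and Hardy--Littlewood inequalities \cite{LL}, $\lambda_1(U)$ is at least the ground state energy for $\tilde Q$.

The function $e$ is continuous, and $Q_{U_*}$ is strictly increasing on $[0,\infty)$. So this energy exceeds $\lambda_*$ unless $e\equiv0$, in which case $U'(\pm r)=\pm r^3/3$. For $U=U_*-\xi y$ we have $m=z^3/3+zr^2-\xi$, so $e\ge c\xi^2$ on $[0,2]$. Then $\tilde Q\ge Q_{U_*}+c\xi^2\mathbf 1_{[-1,1]}$, which gives the last claim.
\end{proof}

\begin{lemma}\label{lem:flat}
A sequence with $|u|^2\le\beta$ and $\gamma(w)\le\gamma_{n,\beta}$ is flat.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:transfer}(a), and \eqref{eq:flatgap} for the Curie--Weiss model, give $\lambda_1(U_n)\le\lambda_*+o(1)$. For each bounded interval $I$ of positive length we have the elementary bound
\begin{equation}\label{eq:tanh}
\int_I\tanh^2(\eta+ay)\,dy\ge c_I\big(\tanh^2\eta+\min(1,a^2)\big).
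\end{equation}
If $\tanh^2\eta$ is dropped, the constant depends only on the length of $I$. By \eqref{eq:U2}, the integral of $U_n''\ge0$ over any unit interval is therefore at least $T^2(1-|u|^2)+c\sum a_i^2\min(1,a_i^2)$. This is bounded below by a positive constant. For $\beta=1$ that follows from $\sum a_i^4\ge|u|^4$. So $U_n$ is confining.

The normalized ground states of \eqref{eq:Q} are bounded in $H^1$ and tight. Along a subsequence they converge locally uniformly to a nonzero function. Hence $\int_IU_n''\le C$ on some interval $I$, and \eqref{eq:tanh} gives
\begin{equation}\label{eq:bounded}
T^2(1-|u|^2)+\sum_i(a_i^2p_i^2+a_i^4)\le C.
\end{equation}
By \eqref{eq:U2}, the functions $\sqrt{U_n''}$ are bounded at $0$ and uniformly Lipschitz. Along a further subsequence $U_n\to U$ in $C^2_{\rm loc}$, with $U'(0)=0$ and $\lambda_1(U)\le\lambda_*$.

If $\beta<1$, then $U''\ge1-\beta$ and so $Q_U\ge Q_{U_*}$. This forces $U=U_*$. Now \eqref{eq:U2} and \eqref{eq:tanh} give $|u|^2\to\beta$ and $\max|a_i|\to0$.

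If $\beta=1$, then $|u|^2\to1$ by \eqref{eq:bounded}. Let $\mathcal G$ be the set of sites with $|a_i|,|p_i|\le n^{-1/8}$. By \eqref{eq:bounded}, $\sum_{\mathcal G}a_i^2=\sqrt n-O(n^{1/4})$, and hence $\sum_{\mathcal G}a_i^4\ge1-o(1)$. The sites of $\mathcal G$ contribute $(1+o(1))\sum_{\mathcal G}a_i^2(\eta_i+a_iy)^2$ to \eqref{eq:U2}. Along a subsequence this converges to a nonnegative quadratic polynomial with leading coefficient at least $1$. Thus $U''(y)\ge(y-y_0)^2$ for some $y_0$. Lemma~\ref{lem:quartic} and $U'(0)=0$ give $U=U_*$. The polynomial must then be $y^2$, so the other sites contribute $o(1)$ to \eqref{eq:U2}. By \eqref{eq:tanh}, $\max|a_i|\to0$.
\end{proof}

\subsection{Dependence on two sites}
Write $s_j=a_j^2$ and $b_j=a_jp_j$.

\begin{lemma}\label{lem:expand}
Given a flat sequence, let $\Gamma_n(\theta_1,\theta_2)$ be $T^2$ times the gap after the parameters of two sites are replaced by $\theta_1,\theta_2$. There is $\delta>0$ such that the following hold for large $n$.
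\begin{enumerate}
\item[(a)] For $|\theta|\le\delta$,
\[
\Gamma_n=\Gamma_n(0)+a_1^2G_n(\theta_1)+a_2^2G_n(\theta_2)+a_1^2a_2^2M_n(\theta_1,\theta_2),
\]
where $G_n$ and $M_n$ are bounded in $C^4$ and even in each $\theta_j$.
\item[(b)] The Taylor polynomial of $\Gamma_n$ of order four in $\theta$ is
\[
\Gamma_n(0)+A_n(s_1+s_2)+B_n(s_1+s_2)^2+q_n(s_1,b_1)+q_n(s_2,b_2),
\]
where $A_n\le-c$, and $q_n$ is a quadratic form with $q_n(s,b)\ge c(s^2+b^2)$.
\item[(c)] Uniformly in $|a|\le\delta$ and $|p|<1$,
\[
\Gamma_n((a,p),0)=\Gamma_n(0)+A_n(1-p^2)a^2+O(|a|^3).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Adding independent spins does not change the gap. So we may add $k-2$ sites and regard $\Gamma_n$ as the restriction of a function of $\theta=(\theta_1,\dots,\theta_k)$. The constant $k$ is chosen below.

\emph{Step 1: smoothness.} We check the hypotheses of Lemma~\ref{lem:smooth} for any flat sequence, with $W=1+|Z|/T$. Condition (i) and the first part of (ii) follow from \eqref{eq:flatgap}. The derivatives of the Hamiltonian in $\theta$ are $O(W)$ when $|p_j|\le1/2$. For derivatives in the $a_j$ alone, no restriction on $p_j$ is needed.

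For (iii), take a smooth $g$ with compactly supported derivative, whose Rayleigh quotient for $U_*$ is at most $\lambda_*+\epsilon$. Apply Lemma~\ref{lem:transfer}(b) to $F(t)=g((t-t_0)/T)$. It produces uniformly bounded functions, with variance bounded below, whose Rayleigh quotients are at most $(1+C\epsilon)\gamma$ for large $n$. By (i), $\varphi$ is within $C\sqrt\epsilon$ in $L^2(w)$ of a function bounded by $C_\epsilon$. Also $W$ is tight, because $(Z+N)/T$ has density proportional to $e^{-U_n}$. This proves (iii).

Thus $\Gamma_n$ is bounded in $C^8$ on a fixed ball. Likewise its third derivative in $a_1$ is bounded for small $a_1$, uniformly in $p_1$.

\emph{Step 2: the form of the expansion.} When $a_1=0$, the first spin is independent of the others, and neither $\gamma<1$ nor $\varphi$ depends on $p_1$ or $x_1$. Put $\zeta=u_1(x_1-p_1)$. Turning on $u_1$ multiplies each vertex weight, and each conductance in a direction other than $1$, by a smooth function of $\zeta$ and the other spins. Changes to conductances in direction $1$ do not affect the eigenvalue to second order, since $\varphi$ is constant along those edges.

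The first order change of the eigenvalue is therefore proportional to $\EE\zeta=0$. The first order correction to $\varphi$ is $\zeta$ times a function of the other spins. That function does not depend on $p_1$, because $x_1-p_1$ has eigenvalue $1$ for every $p_1$. So the second order change is $\EE\zeta^2=u_1^2(1-p_1^2)$ times a number independent of $p_1$. This proves (c).

The function $\Gamma_n$ is symmetric in the sites. It is even in each $\theta_j$, by changing the sign of $x_j$. Taylor's formula now gives (a). It also shows that the Taylor polynomial of order four in $k$ sites is
\[
\Gamma_n(0)+A_nz+B_nz^2+\sum_jq_n(s_j,b_j),\qquad z=\sum_js_j.
\]
Pass to a subsequence along which $\Gamma_n\to\Gamma$ in $C^7$, with limiting coefficients $A,B,q$. It remains to show that $A<0$ and that $q$ is positive definite.

\emph{Step 3: the limiting potential.} For fixed small $\theta$, the potentials are confining and converge to
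\[
U_\theta=U_*-\sum_j\Lambda_{\theta_j}=U_*-zy^2/2+P_\theta.
\]
Here $P_\theta'(0)=0$ and
\[
P_\theta''=\sum_ja_j^2\tanh^2(\eta_j+a_jy)=\sum_j(b_j+s_jy)^2+O\big(|\theta|^6(1+y^4)\big).
\]
Let $\psi$ be the normalized ground state for $Q_{U_*}$. The function $\lambda^0(z)=\lambda_1(U_*-zy^2/2)$ is analytic near $0$, with derivative $-\frac12\int(1+yU_*')\psi^2<0$ at $0$. The corresponding ground state decays rapidly. Used as a trial function for $Q_{U_\theta}$, it has residual $O(|\theta|^4)$ in $L^2$. By Temple's inequality \cite{RS}, its Rayleigh quotient gives the eigenvalue up to $O(|\theta|^8)$. Hence
\begin{equation}\label{eq:lambda}
\lambda:=\lambda_1(U_\theta)=\lambda^0(z)+\sum_jq_*(s_j,b_j)+O(|\theta|^6),
\end{equation}
where
\[
q_*(s,b)=\frac12\int\Big((b+sy)^2+U_*'(y)\int_0^y(b+sr)^2dr\Big)\psi(y)^2\,dy.
\]
Both terms of the integrand are nonnegative, and $q_*$ is positive definite.

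\emph{Step 4: back to the gap.} If $\beta=1$, Lemma~\ref{lem:transfer} gives $\Gamma=\lambda$. So $A<0$ and $q=q_*$.

If $\beta<1$, then $\lambda^0(z)=1-\beta-z$, and Lemma~\ref{lem:transfer} gives
\[
\frac\lambda{\lambda+\beta+z}\le\Gamma\le\frac{\lambda}{1-\lambda}\Big(\beta+\sum_js_je^{s_j/2}\Big).
\]
Insert \eqref{eq:lambda}. Both sides equal $1-\beta-z+O(|\theta|^4)$, so $A=-1$. The terms of order four give
\[
\beta\sum_jq_*(s_j,b_j)\le Bz^2+\sum_jq(s_j,b_j)\le C\sum_j(s_j^2+b_j^2),
\]
with $C$ independent of $k$. With one nonzero site, the lower bound says $q(s,b)\ge\beta q_*(s,b)-Bs^2$. In particular $q(1,0)\ge-B$. With all $\theta_j=(a,0)$, the upper bound says $k^2B+kq(1,0)\le Ck$. Therefore $B\le C/(k-1)$. For $k$ large enough in terms of $\beta$, we obtain $q\ge\beta q_*/2$.
\end{proof}

\subsection{Symmetrization}
\begin{proof}[Proof of Proposition~\ref{prop:rank1} for $\beta\le1$]
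Any given model lies in a compact set $\{|u|^2\le\beta,\ \max|p_i|\le p^{(n)}\}$ with $1/2\le p^{(n)}<1$. This set also contains the Curie--Weiss model. It is enough to show that every minimizer of the gap on such a set is some $\nu^\sigma$. We may assume $a_i\ge0$, and $p_i=0$ whenever $a_i=0$. By Lemma~\ref{lem:flat}, the minimizers form a flat sequence.

\emph{The biases are small.} Apply Lemma~\ref{lem:expand} to one site, with parameters $(a,p)$ and $a>0$, and one added independent site. Replacing $p$ by $0$ cannot lower the gap. By (c), $p^2\le Ca$, so $p\to0$. Since $G_n(0,p)=A_n(1-p^2)$, part (a) now gives
\[
0\ge G_n(a,p)-G_n(a,0)\ge cp^2-Ca|p|.
\]
Thus $|p_i|\le Ca_i$ for all $i$, that is, $|b_i|\le Cs_i$.

\emph{All sites have the same parameters.} Suppose $\theta_1\ne\theta_2$. In the coordinates $(s_1,b_1,s_2,b_2)$, consider the segment joining the minimizer to its image under exchange of the two sites. Along it $s_1+s_2$ is constant and $|b_j|\le Cs_j$. So the segment consists of admissible models, and $s_1,s_2>0$ in its interior.

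We claim that the remainder after the Taylor polynomial in (b) has Hessian $O(s_1+s_2)$ there, in these coordinates. The vector fields
\[
\partial_s=\frac1{2a}\partial_a-\frac p{2a^2}\partial_p,\qquad\partial_b=\frac1a\partial_p
\]
each lower the order of vanishing by two on the cone $|p|\le Ca$. The remainders from the terms $a_j^2G_n(\theta_j)$ vanish to order six, so their second derivatives are $O(s_j)$. The other remainder is $s_1s_2(M_n-M_n(0))$. By evenness, $M_n-M_n(0)=O(s_1+s_2)$. In the new coordinates, its first derivatives and its mixed derivatives between the two sites are $O(1)$, and its second derivatives within site $j$ are $O(1/s_j)$. The product rule proves the claim.

Since $s_1+s_2\to0$ and $q_n\ge c(s^2+b^2)$, the gap is strictly convex along the segment for large $n$. It has equal values at the two ends, so it is smaller at the midpoint. This contradicts minimality. Hence $\theta_i=(\bar a,\bar p)$ for all $i$.

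\emph{The coupling is maximal.} By Lemma~\ref{lem:expand}, $\partial_{a_1}\Gamma_n=\bar a(2A_n+o(1))<0$ at the minimizer. So $|u|^2=\beta$.

\emph{The field vanishes when $\beta<1$.} Let $g_n(p)$ be the gap when all sites have parameters $(\bar a,p)$. It is even, by reversing all spins. Every such sequence with $|p|\le C\bar a$ is flat. So Lemma~\ref{lem:expand} gives, in this range,
\[
g_n''(p)=n\,\partial_{p_1}^2\Gamma_n+n(n-1)\,\partial_{p_1}\partial_{p_2}\Gamma_n=n\bar a^2(-2A_n+o(1))+O(n^2\bar a^6).
\]
Since $n\bar a^2=\beta$, this is positive for large $n$. Hence $\bar p=0$, and $h=0$.

\emph{The field vanishes when $\beta=1$.} Consider the fields $h=\xi u/T$, and let $g_n(\xi)$ be $T^2$ times the gap. This function is even. Up to a translation and an additive constant, the rescaled potential is $U_n^{\rm CW}(y)-\xi y$, where $U_n^{\rm CW}\to U_*$ is the Curie--Weiss potential. At its minimum point $y_0$, its second derivative is $\sqrt n\tanh^2(n^{-1/4}y_0)$. So a sequence of these models is flat exactly when $y_0\to0$, that is, when $\xi\to0$. In particular the minimizer has $\xi_n\to0$.

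The $\xi$-derivative of the Hamiltonian is $Z/T$, up to an irrelevant constant. Thus Lemma~\ref{lem:smooth} applies as in Step 1 above. Together with Lemma~\ref{lem:transfer}, it gives $g_n(\xi)\to\lambda_1(U_*-\xi y)$ in $C^2$ near $0$. By Lemma~\ref{lem:quartic}, the limit has positive second derivative at $0$. So $g_n$ is even and strictly convex on a fixed interval, and $\xi_n=0$.
\end{proof}

\section{Consequences for relaxation and mixing times}\label{sec:mix}
Theorem~\ref{thm:main}, with \eqref{eq:CWlow} and \eqref{eq:flatgap}, gives the worst relaxation time in the class, including its leading constant. The case $\beta<1$ of the following formula already follows from \cite{EKZ,DLP}.

\begin{corollary}
For fixed $\beta>0$, as $n\to\infty$,
\[
\sup_{0\preceq J\preceq\beta\,\mathrm{Id},\ h\in\RR^n}\frac1{\gamma(\nu_{J,h})}\sim
\begin{cases}
1/(1-\beta),&\beta<1,\\[2pt]
\sqrt n/\lambda_*,&\beta=1,\\[2pt]
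\pi e^{n\Phi}/\sqrt{(\beta-1)\kappa},&\beta>1.
\end{cases}
\]
Here $\lambda_*$ is the lowest eigenvalue of $-\frac{d^2}{dy^2}+\frac{y^6}{36}+\frac{y^2}2$ on $L^2(\RR)$, and $\Phi,\kappa$ are defined in \eqref{eq:constants}.
\end{corollary}

Every measure in the class satisfies $\min_x\nu(x)\ge2^{-n}e^{-\beta n/2-2|h|_1}$. By the standard spectral bound on mixing \cite[Theorem 20.6]{LP}, for $n\ge n_0(\beta)$ its continuous time Glauber dynamics is within $\epsilon$ of equilibrium in total variation, from any initial state, once
\[
t\ge\frac1{\gamma_{n,\beta}}\Big((\log2+\beta/2)n+2|h|_1+\log\frac1\epsilon\Big).
\]

\appendix
\section{Failure for odd $n$ at very low temperature}\label{app}
Fix an odd $n\ge3$. For the Curie--Weiss model, comparison with the uniform measure gives
\[
\frac1{\gamma_{n,\beta}}\le\frac{\max\nu^\sigma}{\min\nu^\sigma}=\exp\Big(\frac\beta2\Big(n-\frac1n\Big)\Big).
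\]
Now take $w=w_{u,0}$ with $u=\sqrt\beta\,(a,\dots,a,b)$, where $a,b>0$ and $(n-1)a^2+b^2=1$. The set $\{x_1+\dots+x_{n-1}>0\}$ has probability tending to $1/2$ as $\beta\to\infty$. Since $n-1$ is even, every edge leaving it ends at a point with $S^2=\beta b^2$. Using its indicator as a test function gives, for large $\beta$,
\[
\frac1{\gamma(w)}\ge c_n\exp\Big(\frac\beta2\big(((n-1)a+b)^2-b^2\big)\Big).
\]
At $a=b=n^{-1/2}$ the two exponents agree. On the constraint curve, $(n-1)a+b$ is stationary at that point, so a slight decrease of $b$ strictly increases the second exponent. Thus $\gamma(w)<\gamma_{n,\beta}$ for all large $\beta$. It follows that $n_0(\beta)$ must tend to infinity with $\beta$. We do not know whether the inequality of Theorem~\ref{thm:main} holds for every $n$ when $\beta\le1$, or for every $\beta$ when $n$ is even.

\end{document}
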